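# Matching Pennies without a cycle: the replicator dynamic in acyclic two-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an acyclic response graph implies about the replicator dynamic in a finite two-player game. We first show that the players' payoffs have non-negative covariance at every Nash equilibrium of a preference-potential (ordinal potential) game, and non-positive covariance at every Nash equilibrium of a preference-zero-sum game. Consequently, in an acyclic game without ties every rest point other than a sink is linearly unstable, and almost every orbit that converges does so to a sink. We then show that orbits need not converge. We construct games where both players rank all outcomes in the same strict order, yet a set of initial conditions of positive measure moves quasi-periodically forever, tracking an orbit of Matching Pennies. If ties are allowed, this set can have nearly full measure. Our games are large and have a sign symmetry, so they form a null set in payoff space. They show that almost-everywhere convergence, unlike the instability of mixed equilibria, does not pass from a potential game to the other games with its response graph.

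## 1 Introduction

How much do we need to know about two players to predict what they will learn? An appealing answer is that we need only their preferences between pure strategies. These are recorded by the *response graph*, whose sink components have been proposed as the outcomes of learning [2]. Biggar and Shames [1] showed that this graph retains much of the structure of zero-sum and potential games. In the absence of ties, the graphs of potential games are the acyclic ones, and the graphs of zero-sum games are those which become acyclic when one player's preferences are reversed.

Acyclic graphs are the first test for any such theory of learning. Their sink components are pure Nash equilibria, and any sequence of improvements must eventually stop. For fictitious play the prediction is good. Following a conjecture of Monderer and Shapley [4], Berger [5, 6] proved that alternating and continuous-time fictitious play converge in non-degenerate two-player ordinal potential games.

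Less is known about the replicator dynamic [7], the continuous-time form of multiplicative weights. In exact potential games the expected potential increases along orbits, and convergence to a pure equilibrium is typical [8, 9]. In acyclic games without ties, the minimal attractors are exactly the sinks [10], [11, Corollary 3]. This does not say whether typical orbits reach an attractor. The counterexamples which separate sink components from attractors [11, 12] use sink components containing cycles, and the stable cycles studied in [13] follow closed walks in the graph. None of them applies to an acyclic game.

A small example shows the difficulty. In Table 1 there are three outcomes, and the players agree on their order. They disagree about lotteries, however. Player 1 prefers a coin flip between the best and worst outcomes to the middle one, and player 2 prefers the middle one.

| | $H_1$ | $H_2$ | $T_1$ | $T_2$ |
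|---|---|---|---|---|
| $H_1$ | 4, 4 | 0, 0 | 1, 3 | 1, 3 |
| $H_2$ | 0, 0 | 4, 4 | 1, 3 | 1, 3 |
| $T_1$ | 1, 3 | 1, 3 | 4, 4 | 0, 0 |
| $T_2$ | 1, 3 | 1, 3 | 0, 0 | 4, 4 |

*Table 1. A preference-potential game whose block averages form Matching Pennies.*

Suppose each player weights $H_1$ and $H_2$ equally, and likewise $T_1$ and $T_2$. Then they are playing Matching Pennies, and the replicator dynamic cycles. These initial conditions have measure zero, so the example does not yet affect the prediction. **The question of this paper is whether an acyclic graph forces all such mixed behaviour to be unstable.**

### 1.1 Contributions

For two players, the answer is yes for equilibria and no for periodic orbits.

We first extend the zero-sum–potential duality of [1] to mixed equilibria. The covariance of the two payoffs at an equilibrium is non-negative in every preference-potential game and non-positive in every preference-zero-sum game (Theorem 3.2). It follows that in a preference-potential game without ties the only Lyapunov-stable rest points are the sinks, and the other rest points together attract a null set (Theorem 3.4). Mixed equilibria are never *asymptotically* stable [7, 14], but they can be Lyapunov stable, as in Matching Pennies. Instability theorems were known for rescaled identical-interest games [15] and, under other learning processes, for games of strategic complements [16]. Ours assumes only acyclicity. It fails with three players (Example 3.5).

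Our main result is that acyclicity does not force convergence (Theorem 4.2). We construct two-player games with a common strict ranking of all profiles in which a positive measure of orbits stay bounded away from every Nash equilibrium. These games contain no Matching Pennies subgame, yet these orbits track Matching Pennies for all time. With ties, non-convergence can have probability arbitrarily close to one under uniform initial conditions (Corollary 5.2). To our knowledge, both the instability theorem and the non-convergence theorem are new.

All proofs are given in the Appendix.

## 2 Preliminaries

A game is a pair of payoff functions $u_1,u_2:S_1\times S_2\to\mathbb R$ on finite strategy sets. We also regard $u_1,u_2$ as matrices. Except in Example 3.5, games have two players.

We use the terminology of [1]. Two profiles are *$k$-comparable* if only the strategy of player $k$ differs. The *response graph* has an arc $p\to q$ whenever $p,q$ are $k$-comparable and $u_k(q)\ge u_k(p)$. Two opposite arcs form an *undirected edge*. A game is *generic* if it has no undirected edges, and we use the word only in this sense. The sinks of a generic game are its pure Nash equilibria.

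A game is *preference-potential* (*preference-zero-sum*) if its response graph is isomorphic to that of a potential (zero-sum) game. A preference-potential game therefore has an *ordinal potential* [3]: a function $\Phi$ such that $\Phi(q)-\Phi(p)$ and $u_k(q)-u_k(p)$ have the same sign for all $k$-comparable $p,q$. By [1, Corollary 4.7], a generic game is preference-potential exactly when its graph is acyclic, and a game is preference-zero-sum exactly when its *reflection* $(u_1,-u_2)$ is preference-potential.

The *replicator dynamic* on mixed profiles $(x,y)$ is

$$\dot x_i=x_i\big((u_1y)_i-x^\top u_1y\big),\qquad \dot y_j=y_j\big((u_2^\top x)_j-x^\top u_2y\big).\tag{1}$$

A mixed profile is a *rest point* exactly when each player is indifferent among the strategies they use. In particular, Nash equilibria are rest points. A rest point is *linearly unstable* if the Jacobian there has an eigenvalue with positive real part. An orbit is *quasi-periodic* if it has the form $t\mapsto F(t\omega)$, with $F$ continuous on a torus. Measure always means Lebesgue measure.

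*Matching Pennies* has strategies $s,\sigma\in\{\pm1\}$ and payoffs $(s\sigma,-s\sigma)$. If $\hat a,\hat b$ are half the log-odds of $+1$ for the two players, then (1) becomes

$$\frac{d\hat a}{dt}=\tanh\hat b,\qquad \frac{d\hat b}{dt}=-\tanh\hat a.\tag{2}$$

Every non-zero solution is periodic, since it lies on a level curve of $\cosh\hat a\cosh\hat b$.

## 3 Zero-Sum and Potential Duality at Mixed Equilibria

In a zero-sum game one player is lucky when the other is unlucky. In an identical-interest game they are lucky together. We measure this in the usual way.

**Definition 3.1.** The *payoff covariance* $\operatorname{Cov}(x,y)$ is the covariance of $u_1(i,j)$ and $u_2(i,j)$ when $i\sim x$ and $j\sim y$ are independent.

The response graph is unchanged if we apply a different increasing function to each column of $u_1$ and to each row of $u_2$. This changes the covariance and moves the equilibria. Nevertheless, the sign of the covariance at equilibrium survives.

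**Theorem 3.2 (Covariance Duality).** *Let $(x,y)$ be a rest point of a two-player game. If the game is preference-potential then $\operatorname{Cov}(x,y)\ge0$. If it is preference-zero-sum then $\operatorname{Cov}(x,y)\le0$. In either case, equality holds if and only if the subgame on the supports of $x$ and $y$ has only undirected edges.*

The proof adapts the threshold proof of Chebyshev's association inequality. We measure both payoffs from one level of the ordinal potential, and the indifference conditions remove the cross terms.

The link to dynamics is the trace of the squared Jacobian. Kleinberg, Piliouras and Tardos [8] used this trace in congestion games, and it also governs volume change under multiplicative weights [17].

**Lemma 3.3.** *At a rest point $(x,y)$, restrict (1) to the face given by the supports. The spectrum of the Jacobian is symmetric under $\lambda\mapsto-\lambda$, and $\sum\lambda^2=2\operatorname{Cov}(x,y)$.*

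**Theorem 3.4 (Only sinks are stable).** *In a generic two-player preference-potential game, every rest point other than a sink is linearly unstable. The initial conditions whose orbits converge to a point other than a sink form a null set.*

Dually, every non-pure rest point of a generic preference-zero-sum game has an eigenvalue with $|\operatorname{Im}\lambda|>|\operatorname{Re}\lambda|$. Thus the saddle of Coordination and the rotation of Matching Pennies both extend to the graph classes which these games represent.

At the uniform equilibrium of Table 1 the covariance is $7/4$. The hidden Matching Pennies contributes $-1/4$, and each of the two Coordination blocks contributes $1$. A third player allows the conflict to be hidden without making the equilibrium unstable.

**Example 3.5 (Three players).** Let $s_1,s_2,s_3\in\{\pm1\}$ and

$$u_1=s_1s_2(2s_3+1),\qquad u_2=s_1s_2(2s_3-1),\qquad u_3=s_1s_2s_3.$$

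Each payoff has the sign of $s_1s_2s_3$, so the response graph is acyclic and has no undirected edges. With half log-odds $a_k$ and $m_k=\tanh a_k$, the replicator dynamic is

$$\dot a_1=m_2(2m_3+1),\qquad \dot a_2=m_1(2m_3-1),\qquad \dot a_3=m_1m_2.$$

Put $L_k=\log\cosh a_k$. Then $L_1-2L_3-a_3$ and $L_2-2L_3+a_3$ are conserved. Where both vanish we have $|a_3|\le2L_3\le a_3^2$, so the origin is an isolated common zero. The sum of their squares is therefore a Lyapunov function, and the uniform equilibrium is Lyapunov stable.

## 4 Matching Pennies without a Cycle

Theorem 3.4 suggests that almost every orbit should reach a sink. We now show that this can fail even when the players agree about every pair of outcomes.

**Definition 4.1.** A game is *aligned* if $(u_1(p)-u_1(q))(u_2(p)-u_2(q))>0$ for all distinct profiles $p,q$. A *signed game* of size $N$ has $S_1=\{\pm1\}\times\{1,\dots,N\}$, $S_2=\{0,\dots,N\}$ and

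$$u_1((s,i),j)=sA_{ij},\qquad u_2((s,i),j)=sB_{ij},$$

for real $N\times(N+1)$ matrices $A,B$.

Aligned games are generic and preference-potential, with $\Phi=u_1$. Being aligned is an open condition. The signed games of size $N$ form a vector space.

**Theorem 4.2 (Non-convergence).** *Let $\Gamma$ be a non-constant periodic orbit of Matching Pennies, and let $\varepsilon>0$. For some $N$ there is a non-empty open set of signed games of size $N$, all aligned, and a partition of each player's strategies into two classes, with the following property. In almost every game of this set, there is a set of initial conditions of positive measure from which*

1. *the orbit is quasi-periodic, and its closure consists of fully mixed profiles which are not rest points;*
2. *the class probabilities at every time $t$ are within $\varepsilon$ of $\Gamma(\tilde t(t))$, for some increasing bijection $\tilde t:\mathbb R\to\mathbb R$.*

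The mechanism is that of Kapitza's pendulum [18], whose unstable upright position becomes stable when the pivot is shaken. Hiding Matching Pennies in an acyclic game creates unstable directions at its equilibrium. We arrange that the oscillation of Matching Pennies itself stabilises them.

From now on we fix $\Gamma$, given by a solution $(\hat a,\hat b)$ of (2) with period $T$. We choose the origin of time so that $\hat a(0)=0$. Then $\hat a$ is odd and $\hat b$ is even. The function $\tau=\tanh\hat b$ is even, is not identically zero, and satisfies $|\tau|<1$ and $\int_0^T\tau=0$.

Signed games are useful because their dynamic is reversible. Fix a positive probability vector $\nu$ on $S_2$. Every fully mixed profile can be written uniquely as

$$x_{s,i}=\frac{c_ie^{sa_i}}{2\sum_kc_k\cosh a_k},\qquad y_j=\frac{\nu_je^{b_j}}{\sum_l\nu_le^{b_l}},$$

where $c$ is a positive probability vector, $a\in\mathbb R^N$, and $b$ has $\nu$-mean zero. In these coordinates (1) is

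$$\dot a=Ay,\qquad \dot b=\Pi B^\top\xi,\qquad \dot c=0,\qquad\text{where }\ \xi_i=\frac{c_i\sinh a_i}{\sum_kc_k\cosh a_k}\tag{3}$$

and $\Pi$ subtracts the $\nu$-mean. For each $c$ this is a flow in dimension $2N$. The map $R(a,b)=(-a,b)$ sends its solutions to solutions run backwards.

**Definition 4.3 (Lift).** Fix $c$, $\nu$, and a sign vector $\sigma\in\{\pm1\}^{N+1}$ of $\nu$-mean zero. Let $\mathbf 1,\varphi_1,\dots,\varphi_{N-1}$ be an orthonormal basis of $L^2(c)$. Let $\mathbf 1,\sigma,\psi_1,\dots,\psi_{N-1}$ be an orthonormal basis of $L^2(\nu)$ such that $\sigma$ takes a constant value $\varsigma_l$ on the support of each $\psi_l$. A signed game is a *lift of Matching Pennies with couplings $(\alpha,\beta)$* if, for some vector $\mathbf r$,

$$A=\mathbf 1\sigma^\top+\sum_{k,l}\alpha_{kl}\varphi_k\psi_l^\top,\qquad B=-\mathbf 1\sigma^\top+\sum_{k,l}\beta_{kl}\varphi_k\psi_l^\top+\mathbf r\mathbf 1^\top .$$

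The *class* of the strategy $(s,i)$ is $s$, and the class of $j$ is $\sigma_j$.

**Lemma 4.4.** *In a lift, $\gamma(t)=(\hat a(t)\mathbf 1,\hat b(t)\sigma)$ solves (3) at the given $c$, and its class probabilities are $\Gamma(t)$. The variational equation along $\gamma$ is the direct sum of that of (2) and the system*

$$\dot v=\alpha D(t)w,\qquad \dot w=\beta^\top v,\qquad D(t)=\operatorname{diag}\big(1+\varsigma_l\tau(t)\big).\tag{4}$$

We consider (4) for $m\times m$ matrices of any size and any signs $\varsigma_1,\dots,\varsigma_m$. Its *multipliers* are the eigenvalues of its time-$T$ map.

**Definition 4.5.** The pair $(\alpha,\beta)$ is *elliptic* if the multipliers are $e^{\pm\mathrm i\vartheta_1},\dots,e^{\pm\mathrm i\vartheta_m}$ with $0<\vartheta_1<\dots<\vartheta_m<\pi$. It is *regular elliptic* if, in addition, $(\alpha,\beta)\mapsto(\vartheta_1,\dots,\vartheta_m)$ is a submersion there.

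We check in the Appendix that the angles depend analytically on the pair, and that both conditions are open.

Zero-sum couplings are easily made elliptic. For alignment, however, we need couplings on which the players agree in sign. Such couplings have $\operatorname{tr}(\alpha\beta^\top)>0$, so (4) would be unstable if $\tau$ were zero.

**Lemma 4.6 (Stabilisation).**
*(a) For $m=1$ and either sign, $(\eta,-\eta)$ is regular elliptic for all sufficiently small $\eta>0$.*
*(b) For $m=3$ and signs $(+,+,-)$, there is a regular elliptic pair with $\alpha_{IJ}\beta_{IJ}>0$ for all $I,J$.*

One copy of the pair in (b) contributes very little agreement. We superpose many copies so that their contributions add up in the payoff entries, while their equations (4) stay separate.

**Lemma 4.7 (Alignment).** *There is a lift of Matching Pennies with regular elliptic couplings which is a limit of aligned signed games of the same size.*

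Finally, reversible KAM theory turns the linearly stable orbit into a set of positive measure.

**Lemma 4.8 (Invariant tori).** *Let $\varepsilon>0$. Every lift with regular elliptic couplings has a neighbourhood in the space of signed games in which almost every game has a positive measure of initial conditions satisfying (1) and (2) of Theorem 4.2.*

Theorem 4.2 follows by intersecting this neighbourhood, for the lift of Lemma 4.7, with the open set of aligned signed games.

## 5 Applications

The first consequence compares two games with the same graph.

**Corollary 5.1 (Convergence is not a graph property).** *There are two aligned two-player games with the same ranking of all profiles, and hence the same acyclic response graph, such that almost every orbit of the first converges to a sink, while a positive measure of orbits of the second do not converge.*

By duplicating strategies we can make the failure typical.

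**Corollary 5.2.** *For every $\varepsilon>0$ there is a two-player game, in which both players have the same ranking of all profiles with ties allowed, such that independent uniform initial strategies lead with probability at least $1-\varepsilon$ to a non-convergent orbit bounded away from the boundary.*

The positive result also applies to the *logit dynamic* with noise $\eta>0$,

$$\dot x=\operatorname{softmax}(u_1y/\eta)-x,\qquad \dot y=\operatorname{softmax}(u_2^\top x/\eta)-y.$$

**Corollary 5.3.** *Fix a generic two-player preference-potential game and a neighbourhood of its sinks. For all sufficiently small $\eta$, every rest point of the logit dynamic outside this neighbourhood is linearly unstable.*

## 6 Conclusions

In a generic two-player game, an acyclic response graph determines where the replicator dynamic can stop: outside a null set, any limit point of a convergent orbit is a sink. It does not determine whether the dynamic stops. Players who agree about every outcome, and differ only over lotteries, can cycle forever from a set of initial conditions of positive measure. So even when the minimal attractors are exactly the sink components, they need not account for almost all orbits.

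The construction has three limits. We give no bound on the size of the games. We do not show that the non-convergent set has non-empty interior. The proof also relies on the symmetry of signed games, which form a null set among all games of their shape. It remains open whether almost every orbit converges for *almost every* choice of payoffs on an acyclic two-player graph.

## A Proofs

We use two results from dynamical systems.

**Centre-stable manifold theorem** [23, Theorem III.7]. *Suppose a fixed point of a smooth diffeomorphism has an eigenvalue of modulus greater than one. Then it has an open neighbourhood $U$ such that the points whose forward iterates all lie in $U$ are contained in a $C^1$ disc of positive codimension.*

**Reversible KAM theorem** ([20]; in this form see [21] and [22, Chapter 2]). *Let $\mathcal D\subset\mathbb R^m$ be a closed box and $\mathcal O$ a complex neighbourhood of $\mathbb T^d\times\mathcal D$. Let $\omega(Y)\in\mathbb R^d$ be real-analytic on $\mathcal O$, with derivative of rank $d$ on $\mathcal D$. Let $\delta>0$. Suppose $f,g$ are real-analytic and sufficiently small on $\mathcal O$, with $f$ even and $g$ odd in $\theta$. Then*

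$$\dot\theta=\omega(Y)+f(\theta,Y),\qquad \dot Y=g(\theta,Y)$$

*has invariant $d$-tori carrying quasi-periodic motion, each within $\delta$ of a torus $\{Y=\text{const}\}$, which cover all but a fraction $\delta$ of $\mathbb T^d\times\mathcal D$.*

### Proof of Theorem 3.2

Let $\Phi$ be an ordinal potential. For each column $j$, the assignment $\Phi(i,j)\mapsto u_1(i,j)$ is well defined and strictly increasing. Extend it to an increasing homeomorphism $f_j$ of $\mathbb R$. In the same way, write $u_2(i,j)=g_i(\Phi(i,j))$.

Draw $i\sim x$ and $j\sim y$ independently. The function $\sum_jy_jf_j$ is onto, so there is a $t$ with $\mathbb E f_j(t)=\mathbb E u_1$. Put

$$U=u_1(i,j)-f_j(t),\qquad V=u_2(i,j)-g_i(t).$$

Both have the sign of $\Phi(i,j)-t$, so $UV\ge0$.

At a rest point, $\mathbb E[u_1\mid i]=\mathbb Eu_1$ and $\mathbb E[u_2\mid j]=\mathbb Eu_2$. The first identity gives $\mathbb E[U\mid i]=0$, and hence $\mathbb E[Ug_i(t)]=0$. The second gives $\mathbb E[f_j(t)u_2]=\mathbb Eu_1\,\mathbb Eu_2$. Therefore

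$$0\le\mathbb E[UV]=\mathbb E[Uu_2]=\operatorname{Cov}(x,y).$$

Equality forces $\Phi=t$ on the support subgame, so all its edges are undirected. Conversely, if they are all undirected, then on that subgame $u_1$ depends only on $j$ and $u_2$ only on $i$. The covariance is then zero.

Reflection preserves rest points and undirected edges, and it negates the covariance. This gives the preference-zero-sum case. ∎

### Proof of Lemma 3.3

Restrict to the supports. Use the coordinates $\log x$ and $\log y$, each modulo constant vectors. Their velocities are $u_1y$ and $u_2^\top x$. So the Jacobian is induced by

$$\mathcal J=\begin{pmatrix}0&u_1Y\\u_2^\top X&0\end{pmatrix},\qquad X=\operatorname{diag}x-xx^\top,\quad Y=\operatorname{diag}y-yy^\top.$$

This matrix kills the two constant directions, so passing to the quotient removes only two zero eigenvalues. Negating one block of coordinates conjugates $\mathcal J$ to $-\mathcal J$.

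Subtracting constants from $u_1$ and $u_2$ changes neither $\mathcal J$ nor the covariance. We may thus assume $u_1y=0$ and $u_2^\top x=0$. Then

$$\operatorname{tr}\mathcal J^2=2\operatorname{tr}(u_1Yu_2^\top X)=2\sum_{i,j}x_iy_ju_1(i,j)u_2(i,j)=2\operatorname{Cov}(x,y).\qquad∎$$

### Proof of Theorem 3.4

At a non-pure rest point of a generic game, Theorem 3.2 gives $\operatorname{Cov}(x,y)>0$. By Lemma 3.3, some eigenvalue has $\operatorname{Re}\lambda^2>0$. One of $\pm\lambda$ then has positive real part. Faces are invariant, so this is also an eigenvalue of the full Jacobian. At a pure profile which is not a sink, the payoff gain along an outgoing arc is a positive eigenvalue.

The remaining argument is standard (see [9]). Extend the vector field to a smooth compactly supported field on the affine hull of the strategy space, and let $F$ be its time-one map. At each non-sink rest point, take the neighbourhood and disc given by the centre-stable manifold theorem. Countably many of these neighbourhoods cover all non-sink rest points.

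An orbit converging to a non-sink point converges to a rest point, so it eventually stays in one of the chosen neighbourhoods. Its initial condition therefore lies in the preimage of a chosen disc under some $F^n$. These preimages are countably many null sets. ∎

### Proof of Lemma 4.4

The term $\mathbf r\mathbf 1^\top$ is removed by $\Pi$. Along $\gamma$ we have $y_j=\nu_j(1+\sigma_j\tau)$ and $\xi=c\tanh\hat a$. Orthogonality gives $Ay=\tau\mathbf 1$ and $\Pi B^\top\xi=-\sigma\tanh\hat a$, so $\gamma$ is a solution. The $+$ classes have probabilities $(1+\tanh\hat a)/2$ and $(1+\tau)/2$, as required.

Write a variation as $\delta a=v_0\mathbf 1+\sum v_k\varphi_k$ and $\delta b=w_0\sigma+\sum w_l\psi_l$. Differentiating $\xi$ gives $\delta\xi_i=c_i(\delta a_i-v_0\tanh^2\hat a)$. Hence

$$\mathbf 1^\top\delta\xi=(1-\tanh^2\hat a)v_0,\qquad \varphi_k^\top\delta\xi=v_k.$$

For any vector $f$, the number $f^\top\delta y$ is the covariance of $f$ and $\delta b$ under $y$. On the support of $\psi_l$ we have $y=(1+\varsigma_l\tau)\nu$. Hence

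$$\sigma^\top\delta y=(1-\tau^2)w_0,\qquad \psi_l^\top\delta y=(1+\varsigma_l\tau)w_l.$$

Substituting in (3), the pair $(v_0,w_0)$ solves the variational equation of (2), and $(v,w)$ solves (4). ∎

### Proof of Lemma 4.6

Let $M$ be the time-$T$ map of (4). The coefficient matrix has trace zero, so $\det M=1$. Since $D$ is even, $(v,w,t)\mapsto(-v,w,-t)$ preserves solutions, so $M$ is conjugate to $M^{-1}$. Its characteristic polynomial is therefore palindromic:

$$\mu^{-m}\det(\mu-M)=P(\mu+\mu^{-1}-2).$$

Here $P$ is a real monic polynomial of degree $m$ whose coefficients are analytic in $(\alpha,\beta)$.

The pair is elliptic exactly when $P$ has $m$ distinct roots in $(-4,0)$, and these roots are $2\cos\vartheta_k-2$. It is then regular exactly when $(\alpha,\beta)\mapsto P$ is a submersion. In particular, both conditions are open and the angles are analytic.

We need one formula. Suppose a $T$-periodic linear system has propagator $W(t,s)$, and we add a $T$-periodic term $\kappa E(t)$ to its coefficient matrix. Variation of constants and cyclicity of the trace give

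$$\frac{\partial}{\partial\kappa}\Big|_{\kappa=0}\operatorname{tr}M^n=n\int_0^T\operatorname{tr}\big(W(t+nT,t)E(t)\big)\,dt\qquad(n\ge1).\tag{5}$$

**(a)** The system is equivalent to $\ddot w=\kappa(1\pm\tau)w$ with $\kappa=\alpha\beta$. By (5), the root of $P$ is $\operatorname{tr}M-2=T^2\kappa+O(\kappa^2)$. For small $\kappa<0$ this root lies in $(-4,0)$ and has non-zero derivative.

**(b)** We use a periodic version of the nilpotent-Jacobian method [19]. Take

$$\beta=\mathrm{Id},\qquad\alpha=\begin{pmatrix}0&\kappa_1&\kappa_3\\1&0&\kappa_2\\0&1&0\end{pmatrix},$$

and write $d_1=d_2=1+\tau$ and $d_3=1-\tau$. Then $v=\dot w$ and

$$\ddot w_1=\kappa_1d_2w_2+\kappa_3d_3w_3,\qquad \ddot w_2=d_1w_1+\kappa_2d_3w_3,\qquad \ddot w_3=d_2w_2.$$

At $\kappa=0$ the system is strictly triangular in the order $v_1,w_1,v_2,w_2,v_3,w_3$. So $M$ is unipotent and $P(z)=z^3$. We show that $\kappa\mapsto P$ has invertible derivative at $0$.

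At $\kappa=0$, for $I=1,2$, the $(w_{I+1},v_I)$ entry of $W(t+\ell,t)$ is $\int_0^\ell r(\ell-r)d_I(t+r)\,dr$. Since $\tau$ has mean zero,

$$\int_0^Td_2(t)d_1(t+r)\,dt=T+G(r),\qquad\int_0^Td_3(t)d_2(t+r)\,dt=T-G(r),$$

where

$$G(r)=\int_0^T\tau(t)\tau(t+r)\,dt=\sum_{k\ge1}G_k\cos\Omega_kr,\qquad\Omega_k=2\pi k/T.$$

As $G$ is the autocorrelation of a non-zero function, the $G_k$ are non-negative and not all zero. Integration by parts gives

$$\int_0^{nT}r(nT-r)\cos\Omega_kr\,dr=-2nT/\Omega_k^2.$$

Put $Q=2T\sum_kG_k/\Omega_k^2>0$. Then (5) gives

$$\frac{\partial\operatorname{tr}M^n}{\partial\kappa_1}=\frac{T^4n^4}6-Qn^2,\qquad\frac{\partial\operatorname{tr}M^n}{\partial\kappa_2}=\frac{T^4n^4}6+Qn^2.$$

Let $d_*=1-\max|\tau|>0$. The $(w_3,v_1)$ entry of $W(t+\ell,t)$ is at least $d_*^2\ell^5/120$, so

$$\frac{\partial\operatorname{tr}M^n}{\partial\kappa_3}\ge\frac{d_*^3T^6n^6}{120}.$$

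These three sequences in $n$ are linearly independent. By Newton's identities, every $\operatorname{tr}M^n$ is a polynomial in the coefficients of $P$. A kernel vector of the derivative of $\kappa\mapsto P$ would thus give a linear relation among the sequences. So the derivative is invertible.

By the inverse function theorem, every monic cubic near $z^3$ is attained at a point where the derivative is invertible. Choose a cubic with three distinct small negative roots. The resulting pair is regular elliptic.

For each $I,J$, at least one of $\alpha_{IJ},\beta_{IJ}$ is zero. Replace the zero entries by small numbers of suitable signs, so that all nine products are positive. By openness, the pair remains regular elliptic. ∎

### Proof of Lemma 4.7

Fix $(\alpha,\beta)$ from Lemma 4.6(b). Fix $\eta_+,\eta_-$ from Lemma 4.6(a), one for each sign, so that their angles differ.

**Step 1: blocks.** Let $N=3n$, with $n$ to be chosen. Divide the indices $i$ into three blocks $I=1,2,3$ of size $n$. Divide the columns into three blocks $J=1,2,3$ of size $n$ and the single column $0$. Let $\sigma=+1$ on blocks 1 and 2, and $\sigma=-1$ on block 3 and column 0.

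Let $c$ and $\nu$ be uniform within blocks, with block masses $p_I$ and $q_J$ determined by

$$\sum_Ip_I=1,\quad p_{I+1}=K^{-6}p_I,\qquad q_2=K^{-2}q_1,\quad q_3=K^{-4}q_1,\quad q_1+q_2=q_3+q_0=\tfrac12.$$

Put $\tilde\alpha_{IJ}=\alpha_{IJ}/\sqrt{p_Iq_J}$ and $\tilde\beta_{IJ}=\beta_{IJ}/\sqrt{p_Iq_J}$. For $I,J\in\{1,2,3\}$, the factor $1/\sqrt{p_Iq_J}$ is proportional to $K^{3I+J}$. Fix $K$ so large that both $|\tilde\alpha_{IJ}|$ and $|\tilde\beta_{IJ}|$ grow by a factor of at least 4 at each step of the lexicographic order on $(I,J)$. Let $m_*>0$ be the least of these eighteen numbers.

Choose $\varphi_+,\varphi_-$ completing $\mathbf 1$ to an orthonormal basis of the block-constant functions in $L^2(c)$. Let $\psi_\pm$ be a block-constant unit vector of $L^2(\nu)$ with mean zero, supported on $\{\sigma=\pm1\}$. Define

$$A^\circ=\mathbf 1\sigma^\top+\eta_+\varphi_+\psi_+^\top+\eta_-\varphi_-\psi_-^\top,\qquad B^\circ_{ij}=-A^\circ_{ij}+2A^\circ_{i0}.$$

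These matrices are constant on blocks and agree on column 0. Their entries are bounded in absolute value by a constant $C$ independent of $n$.

**Step 2: a matrix with large entries.** Let $H$ be the $n\times n$ point–hyperplane incidence matrix of a projective space over $\mathbb F_3$ of dimension at least two. Here $n$ can be arbitrarily large. The row and column sums of $H$ are $k=(n-1)/3$, and distinct rows have inner product $k'=(k-1)/3$. Put

$$Z=\frac{nH-k\mathbf 1\mathbf 1^\top}{\sqrt{k-k'}}.$$

Then $Z$ has zero row and column sums, and $Z/n$ is an isometry on the vectors with sum zero. Its entries take two values, $-L$ and $L'$, where

$$L=k/\sqrt{k-k'}\ge\sqrt k,\qquad 2L\le L'\le3L.$$

Fix $n$ so large that $m_*L>2C$. Define $A$ and $B$ by adding $\tilde\alpha_{IJ}Z$ and $\tilde\beta_{IJ}Z$ to block $(I,J)$ of $A^\circ$ and $B^\circ$ respectively. Column 0 is unchanged.

**Step 3: the rankings.** Group the profiles outside column 0 by the sign $s$, the block $(I,J)$ and the value of $Z$. Let column 0 be one further group.

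Recall that $\tilde\alpha_{IJ}$ and $\tilde\beta_{IJ}$ have the same sign. Up to an error of at most $C$ in each coordinate, the payoff pair in a group is therefore $(0,0)$ for column 0, and otherwise

$$\ell\,\big(|\tilde\alpha_{IJ}|,|\tilde\beta_{IJ}|\big),\qquad \ell\in\{\pm L,\pm L'\}.$$

Each of these 37 points belongs to exactly one group. By the choice of $K$ and the bounds $2L\le L'\le3L$, the points have the same order in both coordinates, with all gaps at least $m_*L>2C$. So the players rank profiles from different groups strictly and identically. This persists under small perturbations.

Now replace $Z$ by a nearby matrix with zero row and column sums and pairwise distinct entries. Such matrices are dense among those with zero row and column sums. Indeed, since $n\ge3$, for any two cells there is an alternating $2\times2$ pattern containing the first and not the second.

Within a group outside column 0, the players' payoff differences are now $s\tilde\alpha_{IJ}\Delta Z$ and $s\tilde\beta_{IJ}\Delta Z$ with $\Delta Z\ne0$. Their product is positive. So every pair of profiles is ranked strictly and identically, unless both lie in column 0.

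**Step 4: the couplings.** The singular value decomposition gives $Z=\sum_{r=1}^{n-1}s_re_rf_r^\top$, with every $s_r$ close to 1. Here $(e_r)$ and $(f_r)$ are orthonormal bases of the mean-zero functions for the uniform probability on $n$ points.

Let $\varphi_{I,r}$ be $e_r/\sqrt{p_I}$ on block $I$ and zero elsewhere. Let $\psi_{J,r}$ be $f_r/\sqrt{q_J}$ on block $J$ and zero elsewhere. Together with $\varphi_\pm$ and $\psi_\pm$, these give bases as in Definition 4.3.

In these bases our game is a lift with block-diagonal couplings. The diagonal blocks are the two pairs $(\eta_\pm,-\eta_\pm)$ and the $n-1$ pairs $(s_r\alpha,s_r\beta)$, the latter with signs $(+,+,-)$. Each is regular elliptic if the perturbation of $Z$ was small enough.

By regularity, we can perturb the $n-1$ pairs independently, by arbitrarily little, so that all $N-1$ angles are distinct. The full couplings are then regular elliptic. This preserves the strict comparisons of Step 3 and does not change column 0. This is the required lift.

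Finally, add the same small vector to column 0 of both $A$ and $B$, so that the $2N$ numbers $\pm A_{i0}$ become distinct. The two players have equal payoffs in this column, so the result is aligned. The vector can be arbitrarily small. ∎

### Proof of Lemma 4.8

We treat $\mathbf p=(A,B,c)$ as a parameter of the analytic system (3) in the variables $(a,b)$. The orbit $\gamma$ of Lemma 4.4 is *symmetric*, meaning that $R\gamma(t)=\gamma(-t)$. Let $W(t)$ be the derivative of the time-$t$ flow at $\gamma(0)$, and let $M=W(T)$. Then

$$RW(t)=W(-t)R,\qquad W(t+T)=W(t)M,\qquad RMR=M^{-1}.$$

The Matching Pennies part of $M$ has determinant one and fixes $\dot\gamma(0)$. So the generalised eigenspace $\mathcal E$ of $M$ for the eigenvalue 1 has dimension two. The remaining eigenvalues $e^{\pm\mathrm i\vartheta_k}$, for $1\le k\le N-1$, are simple.

**Step 1: continuing the orbit.** Let $F(b,t,\mathbf p)\in\mathbb R^N$ be the $a$-component at time $t/2$ of the solution starting at $(0,b)$. By reversibility, zeros of $F$ correspond to symmetric solutions of period $t$. In particular, $\gamma$ gives a zero.

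Let $(z,t')$ be in the kernel of $D_{(b,t)}F$ at this zero, where $z$ is regarded as a vector fixed by $R$. Then $W(T/2)z+\tfrac12t'\dot\gamma(T/2)$ is fixed by $R$. Since $R\dot\gamma(T/2)=-\dot\gamma(T/2)$, we get

$$W(T/2)z-W(-T/2)z=-t'\dot\gamma(T/2).$$

Applying $W(-T/2)^{-1}$ gives $(M-\mathrm{Id})z=-t'\dot\gamma(0)$. Thus $z\in\mathcal E$, and $z$ determines $t'$.

The vector $\dot\gamma(0)\in\mathcal E$ is not fixed by $R$, so the kernel has dimension at most one. Hence $D_{(b,t)}F:\mathbb R^{N+1}\to\mathbb R^N$ is onto. By the implicit function theorem, the nearby symmetric periodic orbits form an analytic family $\gamma_{h,\mathbf p}$, with $h\in\mathbb R$ and periods $T(h,\mathbf p)$. At the base point, $\partial_h\gamma(0)$ and $\dot\gamma(0)$ span $\mathcal E$.

**Step 2: frequencies.** Throughout the family, $M$ is real and conjugate to its inverse. Its spectrum is therefore invariant under $\mu\mapsto1/\bar\mu$, so the simple eigenvalues stay on the unit circle. Define the analytic functions

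$$\omega_0=2\pi/T,\qquad \omega_k=\vartheta_k/T\quad(1\le k\le N-1)$$

of $(h,\mathbf p)$.

We claim that $\omega$ is a submersion at the base point. Varying the couplings leaves $\gamma$ and $T$ unchanged and, by regularity, moves the angles in every direction. Multiplying $(A,B)$ by a scalar rescales $T$ and leaves the angles unchanged. Both operations give smooth families of symmetric periodic orbits, which lie in the family of Step 1. So $(T,\vartheta_1,\dots,\vartheta_{N-1})$ has derivative of rank $N$, and so does $\omega$.

**Step 3: coordinates.** If $\chi$ is an eigenvector of $M$ for $e^{\mathrm i\vartheta_k}$, then so is $R\bar\chi$. At the base point, choose its phase so that $R\bar\chi=\chi$. Continue it analytically in $(h,\mathbf p)$, and replace it by $\chi+R\bar\chi$. This gives analytic eigenvectors $\chi_k$ with $R\chi_k=\bar\chi_k$.

The functions $\chi_k(t)=e^{-\mathrm i\omega_kt}W(t)\chi_k$ have period $T$ and satisfy $R\chi_k(t)=\overline{\chi_k(-t)}$. For $\theta_0\in\mathbb T$ and $\zeta\in\mathbb C^{N-1}$, set

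$$\Psi_{\mathbf p}(\theta_0,h,\zeta)=\gamma_{h,\mathbf p}(\theta_0/\omega_0)+\sum_k\operatorname{Re}\big(\zeta_k\chi_k(\theta_0/\omega_0)\big).$$

Then $R\Psi_{\mathbf p}(\theta_0,h,\zeta)=\Psi_{\mathbf p}(-\theta_0,h,\bar\zeta)$.

At $\zeta=0$ and the base values of $(h,\mathbf p)$, the image of $D\Psi_{\mathbf p}$ is $W(\theta_0/\omega_0)$ applied to the span of $\mathcal E$ and the vectors $\operatorname{Re}\chi_k,\operatorname{Im}\chi_k$. This span is the whole space. So $\Psi_{\mathbf p}$ is a local diffeomorphism for all $\theta_0$, small $\zeta$ and nearby $(h,\mathbf p)$, and we may pull (3) back.

The curve $t\mapsto\Psi_{\mathbf p}(\theta_0+\omega_0t,h,(e^{\mathrm i\omega_kt}\zeta_k)_k)$ is a periodic solution plus a solution of its variational equation. It therefore solves (3) up to $O(|\zeta|^2)$, and the pulled-back system is

$$\dot\theta_0=\omega_0+O(|\zeta|^2),\qquad\dot h=O(|\zeta|^2),\qquad\dot\zeta_k=\mathrm i\omega_k\zeta_k+O(|\zeta|^2).$$

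**Step 4: tori.** Substitute $\zeta_k=\rho\,r_ke^{\mathrm i\theta_k}$, with $r_k\in[1,2]$ and $\rho>0$ small. As is usual in parametrised KAM theory [22], we adjoin the equation $\dot{\mathbf p}=0$ and put $Y=(r,h,\mathbf p)$.

Let $\mathcal D$ be the product of $[1,2]^{N-1}$ with a small box around the base value of $(h,\mathbf p)$. On a complex neighbourhood of $\mathbb T^N\times\mathcal D$ independent of $\rho$, the system is analytic and has the form

$$\dot\theta=\omega(Y)+O(\rho),\qquad\dot Y=O(\rho).$$

It is reversible under $(\theta,Y)\mapsto(-\theta,Y)$, so the two error terms are respectively even and odd in $\theta$. By Step 2, $\omega$ has rank $N$ on $\mathcal D$ if the box is small. For any $\delta>0$ and all sufficiently small $\rho$, the KAM theorem gives invariant tori covering all but a fraction $\delta$ of $\mathbb T^N\times\mathcal D$.

Consider an orbit on one of these tori. The parameter $\mathbf p$ is constant along it, so its image is a quasi-periodic replicator orbit of a single game, with compact closure in the interior. On the torus $\dot\theta_0$ is bounded below by a positive constant. The closure therefore contains no rest point.

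Let $\tilde t(t)=T\theta_0(t)/2\pi$, where $T$ is the base period and $\theta_0$ is lifted to $\mathbb R$. This is an increasing bijection. If the box, $\delta$ and $\rho$ are small, then continuity and Lemma 4.4 put the class probabilities within $\varepsilon$ of $\Gamma(\tilde t(t))$. So the orbit has properties (1) and (2).

For each fixed game $(A,B)$, the map from $(\theta,r,h,c)$ to $(x,y)$ is a local diffeomorphism. It thus sends sets of positive measure to sets of positive measure. By Fubini's theorem, the games whose fibre meets the tori in a null set make up at most a fraction $\delta$ of the games in the box. The box is fixed and $\delta$ is arbitrary, so the conclusion holds for almost every game in it. ∎

### Proof of Corollary 5.1

Take the second game from Theorem 4.2. Choose $\Phi$ close enough to $u_1$ to give the same ranking, and such that the game $(\Phi,\Phi)$ has finitely many rest points. Almost every $\Phi$ has the latter property, since the indifference equations then have at most one solution for each pair of supports.

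In this game $x^\top\Phi y$ strictly increases away from rest points. Every limit set is thus a connected set of rest points, and hence a single point. By Theorem 3.4, this point is a sink for almost every initial condition. ∎

### Proof of Corollary 5.2

Take a game from Theorem 4.2. Let $\mathcal K$ be its positive-measure set of initial conditions, and let $(x^*,y^*)\in\mathcal K$ be a Lebesgue density point. Replace each row $i$ by $\lceil nx_i^*\rceil$ identical copies, and each column $j$ by $\lceil ny_j^*\rceil$ identical copies. The players still have a common ranking of the profiles.

The total weights of the copies follow the original dynamic, and the proportions among copies of one strategy stay constant. So it suffices that the initial totals lie in $\mathcal K$.

Under uniform initial strategies, the totals have independent Dirichlet distributions whose parameters are the numbers of copies. Their mean is $(x^*,y^*)+O(1/n)$ and their variance is $O(1/n)$. By Stirling's formula their joint density is $O(n^{d/2})$, where $d$ is the dimension of the original strategy space.

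By Chebyshev's inequality there is a constant $C$ such that, with probability at least $1-\varepsilon/2$, the totals lie within $C/\sqrt n$ of $(x^*,y^*)$. The part of this ball outside $\mathcal K$ has measure $o(n^{-d/2})$, and hence probability $o(1)$. Take $n$ large. ∎

### Proof of Corollary 5.3

Suppose not. Then there are logit rest points outside the neighbourhood, with $\eta\to0$, which are not linearly unstable. A subsequence converges to a Nash equilibrium. This equilibrium is not a sink, so it is not pure.

With $X,Y$ as in Lemma 3.3, the Jacobian at a logit rest point is $\eta^{-1}\mathcal G-\mathrm{Id}$, where

$$\mathcal G=\begin{pmatrix}0&Xu_1\\Yu_2^\top&0\end{pmatrix}.$$

This matrix is continuous in $(x,y)$, and its range is tangent to the strategy space. At the limit, $\operatorname{tr}\mathcal G^2=2\operatorname{Cov}(x,y)>0$ and the spectrum is symmetric. So there $\mathcal G$ has an eigenvalue with positive real part.

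By continuity, far enough along the subsequence $\mathcal G$ has an eigenvalue whose real part is bounded below by a positive constant. For small $\eta$ the rest point is then linearly unstable, a contradiction. ∎
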